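\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\AG}{\mathrm{AG}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\nei}{\mathtt{nei}}
\newcommand{\suc}{\mathtt{suc}}
\newcommand{\ch}{\mathtt{ch}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}

\title{A Moon--Moser theorem for single-coalition-first models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.5em}

\begin{abstract}
\noindent Chen and Ju showed that eight coalition logics are determined by single-coalition-first models, where the outcomes of a joint action are obtained by intersection.
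We ask how many choices such a model can offer at a state with finitely many successors, when interchangeable actions of an agent count as one choice.
Assume independence of agents and determinism. We show that at a state with $n$ successors, a coalition of $j$ agents has at most $\gamma_j^n$ choice profiles, where
\[
\gamma_j=2\cdot(3/8)^{1/(3\cdot 2^{j-1})}.
\]
For nonempty coalitions other than the grand coalition, the bound is attained exactly when $3\cdot2^{j-1}$ divides $n$. We describe all cases of equality. For the grand coalition of a fixed number $k\geq2$ of agents, the maximum is $\Theta(n\gamma_{k-1}^n)$.
The first constant, $\gamma_1=3^{1/3}$, is that of Moon and Moser's theorem on maximal independent sets.
\end{abstract}

\section{Introduction}

\subsection{Equivalent models with different room for choices}

Coalition Logic \cite{Pau02} describes what groups of agents can ensure in one step. Its models satisfy seriality, independence of agents, and determinism. Li and Ju \cite{LJ24} questioned these assumptions. Keeping or dropping each of them gives eight logics.

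Chen and Ju \cite{CJ25} proved that each of these logics has seven kinds of equivalent models. The most general are \emph{grand-coalition-first} models, which assign outcomes to action profiles freely. In \emph{single-coalition-first} models, every action selects a set of successors, and the next state lies in all the selected sets. In \emph{clear} models, in addition, different actions of an agent select disjoint sets.

The equivalence is proved by unravelling, which creates as many new states as it needs. This suggests the following question.
\begin{quote}
\emph{If a state has only $n$ successors, how many different choices can the agents have there?}
\end{quote}
Here two actions of an agent are the same choice if exchanging them never affects the outcomes. A choice profile of a coalition consists of one choice for each member.

For two of the three kinds, the answer is immediate. In grand-coalition-first models with at least two agents there is no bound, even for $n=2$. In independent clear models there are at most $n$ choice profiles.

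The interesting case is that of independent and deterministic single-coalition-first models. Here each agent has a family of sets covering the $n$ successors, and any selection of one set per agent has exactly one common element. Similar structures occur as alternating transition systems \cite{AHK98}, as convex concurrent game models \cite{GJ04}, and as rectangular game forms \cite{Abd98}.

\subsection{Known bounds}

Moon and Moser \cite{MM65} showed that a graph with $n$ vertices has at most $3^{n/3}$ maximal independent sets, with equality for disjoint unions of triangles. In the case just described, the choices of an agent are maximal independent sets of a graph on the successors. So their theorem answers our question for one agent.

Frankl and R\"odl \cite{FR87} showed that two families of subsets of an $n$-element set have product of sizes at most $2^{n-1}$ if all their cross intersections have the same positive size. For size one this is sharp \cite{ACZ89}; see \cite{AL09} for large sizes. These works do not require the families to cover the ground set. For any number of covering families with singleton intersections, the bound $2^{n-1}$ can be derived from the splitting theorem of Lovitz and Petrov \cite{LP23}, as we explain in Section~\ref{sec:uniform}.

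On the logical side, Laroussinie, Markey, and Oreiby \cite{LMO08} gave an exponential translation from alternating transition systems to explicit transition tables. Chen, Ju, and \r{A}gotnes \cite{CJA26a,CJA26b} recently proved representation theorems for powers in general concurrent game frames. We know of no earlier work that determines the growth rate for proper coalitions of two or more agents, or for grand coalitions of three or more.

\subsection{Our work}

For $j\geq0$, define
\[
\theta_j=(3/8)^{1/(3\cdot2^{j-1})}\qquad\text{and}\qquad\gamma_j=2\theta_j.
\]
Thus $\gamma_1=3^{1/3}\approx1.442$, $\gamma_2=24^{1/6}\approx1.698$, and $\gamma_3=1536^{1/12}\approx1.843$. The sequence increases to $2$.

Consider a state with $n\geq 1$ successors in an independent and deterministic single-coalition-first model with $k$ agents. We show the following.
\begin{enumerate}
\item A coalition of $j\geq1$ agents has at most $\gamma_j^n$ choice profiles. For $j<k$, this is sharp when $3\cdot2^{j-1}$ divides $n$, and sharp within a factor $8/3$ for every $n$.
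\item Equality holds only in the following situation. The other agents select one of several disjoint games. In each game, one member of the coalition chooses among three options, and then each remaining member in turn chooses between two.
\item For fixed $k\geq2$, the maximum for the grand coalition is $\Theta(n\gamma_{k-1}^n)$.
\item The bound $2^{n-1}$ is attainable by the grand coalition if and only if $n\leq2^k$.
\end{enumerate}
The models are not assumed to come from game trees. The main part of the proof shows that a model with many choice profiles must have an agent who moves first.

\paragraph{Structure of the paper}
\begin{itemize}
\item In Section~\ref{sec:settings}, we define choices and give simple bounds for the other kinds and classes of models.
\item In Section~\ref{sec:forms}, we describe a single state by a \emph{form} and show how to decompose forms.
\item In Section~\ref{sec:uniform}, we study forms with nearly $2^{n-1}$ profiles.
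\item In Section~\ref{sec:core}, we prove the bound $\gamma_k^n$ for forms with $k$ agents.
\item In Section~\ref{sec:main}, we derive the results for coalitions.
\item Section~\ref{sec:conclusion} lists what remains open.
\end{itemize}

\section{General settings}\label{sec:settings}

\subsection{Models and choices}

We recall the notions we need from \cite{CJ25}. Labeling functions play no role, and we omit them. Let $\AG$ be a set of $k\geq1$ agents.

An \emph{action model} assigns a set of states $\out_C(s,\sigma_C)$ to every state $s$ and joint action $\sigma_C$ of a coalition $C$. The joint action is \emph{available} if this set is nonempty. The set of \emph{successors} of $s$ is $\suc(s)=\out_\emptyset(s,\emptyset)$.

The model is \emph{grand-coalition-first} if $\out_C(s,\sigma_C)$ is always the union of the sets $\out_\AG(s,\sigma)$ with $\sigma\supseteq\sigma_C$. It is \emph{single-coalition-first} if the outcome sets of each agent at $s$ have union $\suc(s)$, and
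$\out_C(s,\sigma_C)=\bigcap_{a\in C}\out_a(s,\sigma_C|_a)$ for nonempty $C$. Models of the second kind are also of the first kind.

\begin{definition}[Choices]
Two available actions $\sigma_a,\sigma'_a$ of $a$ are \emph{interchangeable} at $s$ if
$\out_\AG(s,\sigma_a\cup\tau)=\out_\AG(s,\sigma'_a\cup\tau)$ for every joint action $\tau$ of the other agents. A \emph{choice} is a class of interchangeable actions. A \emph{choice profile} of $C$ consists of one choice for each member of $C$. We write $\ch_C(s)$ for the number of choice profiles of $C$ at $s$.
\end{definition}

In a single-coalition-first model, $\sigma_a$ and $\sigma'_a$ are interchangeable if and only if $\out_a(s,\sigma_a)=\out_a(s,\sigma'_a)$. One direction follows from the intersection formula and the other from the union formula. So choices can be identified with nonempty outcome sets, which are called \emph{actual powers}.

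\begin{definition}[Single-coalition-first neighborhood models]
Such a model assigns to each state $s$ a set $\suc(s)$ and, for each agent $a$, a family $\nei_a(s)$ of nonempty sets with union $\suc(s)$. The family $\nei_C(s)$ consists of the nonempty sets $\suc(s)\cap\bigcap_{a\in C}Y_a$, where $Y_a\in\nei_a(s)$. The model is:
\begin{itemize}
\item \emph{serial} ($\mathtt S$) if every state has a successor;
\item \emph{independent} ($\mathtt I$) if for all $s$ and disjoint $C,C'$, every member of $\nei_C(s)$ meets every member of $\nei_{C'}(s)$;
\item \emph{deterministic} ($\mathtt D$) if for all $s$, every member of $\nei_\AG(s)$ is a singleton.
\end{itemize}
For $\X\in\{\epsilon,\mathtt S,\mathtt I,\mathtt D,\mathtt{SI},\mathtt{SD},\mathtt{ID},\mathtt{SID}\}$, an \emph{$\X$-model} is a model with the properties listed in $\X$.
\end{definition}

Chen and Ju \cite{CJ25} proved that these $\X$-models are exactly the systems of actual powers of single-coalition-first action $\X$-models. We therefore work with neighborhood models, where
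\[
\ch_C(s)=\prod_{a\in C}|\nei_a(s)|.
\]
For $n\geq1$ and $1\leq j\leq k$, let $N_\X(k,j,n)$ be the maximum of $\ch_C(s)$ over single-coalition-first $\X$-models with $k$ agents, where $|C|=j$ and $|\suc(s)|=n$.

\subsection{Some simple bounds}

\begin{example}
Let two agents have the actions $1,\dots,m$, where $m\geq2$. At every state, let the outcome be $t$ if they perform the same action, and $u$ otherwise. This grand-coalition-first model is serial, independent, and deterministic. It has two states and $m^2$ choice profiles.
\end{example}

In clear models, which include the tree-like ones, each $\nei_a(s)$ is a partition of $\suc(s)$. Hence $\ch_C(s)\leq n^{|C|}$. With independence, different choice profiles have disjoint nonempty intersections, so $\ch_C(s)\leq n$.

The following fact shows that neither independence nor determinism alone gives a bound that is independent of $k$.

\begin{fact}
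Let $k\geq2$.
\begin{enumerate}
\item If $\X\in\{\epsilon,\mathtt S\}$, then $N_\X(k,k,n)=(2^n-1)^k$.
\item If $\X\in\{\mathtt I,\mathtt{SI}\}$, then $N_\X(k,k,n)=2^{k(n-1)}$.
\item If $\X\in\{\mathtt D,\mathtt{SD}\}$, then $n(2^n-1)^{k-1}\leq N_\X(k,k,n)\leq(n+1)2^{(k-1)n}$.
\end{enumerate}
\end{fact}

\begin{proof}
For the lower bounds, take $n$ states with the same neighborhoods. In (1), give every agent all nonempty sets. In (2), give every agent all sets containing one fixed state. In (3), give one agent all singletons and the others all nonempty sets.

The upper bound in (1) is trivial. In (2), let $a\neq b$. The complement in $\suc(s)$ of a power of $a$ is not a power of $b$. Then $|\nei_a(s)|+|\nei_b(s)|\leq2^n$, so $|\nei_a(s)|\,|\nei_b(s)|\leq4^{n-1}$. Multiplying over all pairs gives the bound.

In (3), close each $\nei_a(s)$ under subsets. By determinism, at most $n+1$ sets belong to all the closures. Kleitman's lemma \cite{Kle66} states that $|A|\,|B|\leq2^n|A\cap B|$ for subset-closed families $A,B$ on an $n$-element set. Apply it $k-1$ times.
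\end{proof}

\emph{From now on, we consider models that are both independent and deterministic.}

\section{Forms and their decomposition}\label{sec:forms}

\subsection{Forms}

\begin{definition}[Forms]
Let $K$ be a finite set of agents. A \emph{form} $\F=(O,(F_i)_{i\in K})$ consists of a finite nonempty set $O$ of \emph{outcomes} and families $F_i$ of subsets of $O$ such that:
\begin{itemize}
\item $\bigcup F_i=O$ for every $i\in K$;
\item for every \emph{profile} $(Y_i)_{i\in K}\in\prod_{i\in K}F_i$, the set $\bigcap_{i\in K}Y_i$ has exactly one element, called the outcome of the profile.
\end{itemize}
An empty intersection is $O$, so a form without agents has one outcome. We put
\[
P(\F)=\prod_{i\in K}|F_i|\qquad\text{and}\qquad\rho(\F)=P(\F)/2^{|O|}.
\]
\end{definition}

Let $s$ be a state of an $\mathtt{ID}$-model with $\suc(s)$ finite and nonempty. By repeated use of independence, every intersection of one power per agent is nonempty. By determinism, it is a singleton. So $(\suc(s),(\nei_a(s))_{a\in\AG})$ is a form. Conversely, a form with agent set $\AG$ gives an $\mathtt{SID}$-model with state set $O$, by putting $\nei_a(s)=F_a$ for all $s$.

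\begin{definition}[Sides and lines]
The \emph{$i$-side} of an outcome $t$ is $B_i(t)=\{Y\in F_i\mid t\in Y\}$. It is \emph{proper} if it differs from $F_i$. We write $d(t)$ for the number of agents $i$ such that $B_i(t)$ is proper.

An \emph{$i$-line} is a set $\bigcap_{b\neq i}Y_b$, where $Y_b\in F_b$.

For $A\subseteq F_i$, we put $\mu(A)=|A|/|F_i|$.
\end{definition}

The following observations are immediate, and we use them without further mention.
\begin{itemize}
\item All sides are nonempty. The profiles with outcome $t$ are those in $\prod_iB_i(t)$, so these products partition the set of profiles.
\item Every outcome lies on an $i$-line, and every member of $F_i$ meets every $i$-line exactly once. So the $i$-sides of the elements of an $i$-line partition $F_i$.
\item If $B_i(t)$ is proper, every $i$-line through $t$ has at least two elements. Otherwise, the only $i$-line through $t$ is $\{t\}$.
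\end{itemize}

\subsection{Forms of simple trees}

\begin{definition}[Simple trees]
A \emph{simple tree} is a finite rooted tree whose inner nodes are labeled by agents, with no agent occurring twice on a branch. A strategy of $i$ chooses one child at each node labeled $i$. Its power is the set of leaves that are not at or below a rejected child. The \emph{form of the tree} has the leaves as outcomes and the powers of $i$ as $F_i$.

A simple tree is \emph{binary} if every inner node has two children. For nonempty $C$, it is \emph{$C$-extremal} if the root has three children, every other inner node has two, and the labels on each branch are exactly the agents of $C$.
\end{definition}

This is a form: a profile of strategies leaves exactly one leaf, and every leaf arises in this way. Different strategies of $i$ have different powers, since no $i$-node lies below another. Hence $|F_i|$ is the product of the numbers of children of the $i$-nodes.

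\begin{fact}\label{fact:trees}
Let $|C|=j\geq1$.
\begin{enumerate}
\item The form of a binary simple tree has $\rho=1/2$. Such a tree with labels in $C$ and $m$ leaves exists if and only if $1\leq m\leq2^j$.
\item If $3\leq m\leq3\cdot2^{j-1}$, some simple tree with labels in $C$ and $m$ leaves has $\rho=3/8$.
\item A $C$-extremal tree has $m=3\cdot2^{j-1}$ leaves and $\gamma_j^m$ profiles.
\end{enumerate}
\end{fact}

\begin{proof}
A binary tree with $m$ leaves has $m-1$ inner nodes, and it can be labeled as a simple tree by $C$ exactly when its depth is at most $j$. This gives (1). For (2), let one agent choose among three binary simple trees labeled by the other $j-1$ agents. There are $3\cdot2^{m-3}$ profiles. A $C$-extremal tree has this shape, which gives (3).
\end{proof}

\begin{example}
Let $O=\{1,\dots,5\}$, $F_a=\{\{1,2\},\{2,4,5\},\{3,4\}\}$, and $F_b=\{\{1,4\},\{1,3,5\},\{2,3\}\}$. This is a form. It is not the form of a simple tree, because neither family is a partition of $O$.
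\end{example}

\subsection{Subforms}

The \emph{trace} of a set $Y$ on $R$ is $Y\cap R$. For a family $G$, we write $G|R$ for the set of traces of its members.

\begin{definition}[Subforms]
Let $\F$ be a form and $T\subseteq K$. Take a nonempty $G_i\subseteq F_i$ for each $i\in T$, and a set $Z_i\in F_i$ for each $i\notin T$. Put
\[
R=\bigcap_{i\in T}\Big(\bigcup G_i\Big)\cap\bigcap_{i\notin T}Z_i.
\]
The \emph{subform} determined by these data is $(R,(G_i|R)_{i\in T})$.
\end{definition}

The set $R$ consists exactly of the outcomes of the profiles built from the families $G_i$ and the sets $Z_i$. It follows that a subform is a form with agent set $T$.

Let $C\subseteq K$, and let $G=(G_i)_{i\in C}$ consist of nonempty families $G_i\subseteq F_i$. An outcome $t$ is \emph{fixed} in $G$ if for each $i\in C$, it belongs to all members of $G_i$ or to none. We put $T_G(t)=\{i\in C\mid t\in\bigcup G_i\}$.

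\begin{lemma}[Decomposition]\label{lem:dec}
Let $D\subseteq O$, and assume that every outcome outside $D$ is fixed in $G$. Then there are subforms $\R_1,\dots,\R_r$ whose outcome sets partition $D$ such that:
\begin{enumerate}
\item $\prod_{i\in C}|G_i|\leq P(\R_1)\cdots P(\R_r)$;
\item the agent set of each $\R_l$ is contained in $T_G(t)$ for some $t\in D$;
\item if $r\geq1$ and $T$ is the agent set of $\R_1$, then $\R_1$ is determined by $(G_i)_{i\in T}$ and some sets $(Z_i)_{i\notin T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|D|$. If $D=\emptyset$, each $G_i$ has one member, and we take $r=0$.

Assume $D\neq\emptyset$. Choose $t\in D$ such that $T=T_G(t)$ is maximal under inclusion. For $i\notin T$, choose $Z_i\in B_i(t)$. Let $\R_1$ be determined by $(G_i)_{i\in T}$ and these sets, and let $R$ be its outcome set. Then $t\in R$, and $T\subseteq T_G(u)$ for all $u\in R$.

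We claim $R\subseteq D$. Assume $u\in R\setminus D$. As $u$ is fixed, it belongs to all members of $G_i$ for every $i\in T$. Then every profile of $\R_1$ has outcome $u$, so $R=\{u\}$. This contradicts $t\in R$.

By maximality, $T_G(u)=T$ for all $u\in R$. So for $i\in C\setminus T$, all members of $G_i$ have empty trace on $R$.

For each $i\in C$, group the members of $G_i$ by their traces on $R$, and let $G'_i$ be a largest group. Then
\[
\prod_{i\in C}|G_i|\leq P(\R_1)\prod_{i\in C}|G'_i|.
\]
Every outcome outside $D\setminus R$ is fixed in $G'$, and $T_{G'}(u)\subseteq T_G(u)$ for all $u$. Apply the inductive hypothesis to $G'$ and $D\setminus R$.
\end{proof}

For a nonempty $A\subseteq F_a$, let $\F[A]$ be the subform with agent set $K$ determined by $A$ and the whole families $F_i$ for $i\neq a$. Its outcome set is $\bigcup A$. We write $D(A)=O\setminus\bigcup A$.

For $i\neq a$, let $G_i^A$ be a largest subfamily of $F_i$ whose members have the same trace on $\bigcup A$. Apply Lemma~\ref{lem:dec} to $(G_i^A)_{i\neq a}$ and $D(A)$, and fix the resulting subforms. We call them the \emph{blocks of $A$}.

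\begin{lemma}[Restriction]\label{lem:res}
Let $\R_1,\dots,\R_r$ be the blocks of $A\subseteq F_a$. Their agents are in $K\setminus\{a\}$, and
\[
\mu(A)\,\rho(\F)\leq\rho(\F[A])\,\rho(\R_1)\cdots\rho(\R_r).
\]
Moreover, $r\geq|L\cap D(A)|$ for every $a$-line $L$.
\end{lemma}

\begin{proof}
By the choice of the families $G_i^A$ and Lemma~\ref{lem:dec},
\[
\mu(A)P(\F)=|A|\prod_{i\neq a}|F_i|\leq P(\F[A])\prod_{i\neq a}|G_i^A|\leq P(\F[A])\prod_lP(\R_l).
\]
The outcome sets of $\F[A],\R_1,\dots,\R_r$ partition $O$. Dividing by $2^{|O|}$ gives the inequality.

As $a$ is not an agent of any block, the outcome set of each block lies in a member of $F_a$. So it contains at most one element of $L$.
\end{proof}

\paragraph{Remarks}
Join two outcomes when they lie on a common $a$-line. Every member of $F_a$ is a maximal independent set of this graph. For $C=\{a\}$, Lemma~\ref{lem:dec} resembles the familiar branching argument for the bound of Moon and Moser \cite{MM65}. With several agents, an outcome may be excluded by one agent and still distinguish the choices of another. This is why the proof treats outcomes with maximal $T_G(t)$ first.

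\section{Forms with nearly $2^{n-1}$ profiles}\label{sec:uniform}

\subsection{A bound for any number of agents}

\begin{theorem}\label{thm:half}
Every form has $\rho\leq1/2$. A form that has a line with at least three elements has $\rho\leq3/8$.
\end{theorem}

\begin{proof}
We use induction on the number of outcomes. With one outcome, $P=1$ and $\rho=1/2$. With more, some side is proper, so some line has at least two elements.

Let $L$ be any $a$-line with $\ell\geq2$ elements. For $t\in L$, put $A=B_a(t)$. Then $L\cap D(A)=L\setminus\{t\}$. So $A$ has at least $\ell-1$ blocks, and both $\F[A]$ and the blocks have fewer outcomes than $\F$. Lemma~\ref{lem:res} and the inductive hypothesis give
\[
\mu(B_a(t))\,\rho(\F)\leq2^{-\ell}.
\]
Summing over $t\in L$, we get $\rho(\F)\leq\ell2^{-\ell}$. This is $1/2$ for $\ell=2$ and at most $3/8$ for $\ell\geq3$.
\end{proof}

\subsection{Saturated forms}

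A form is \emph{saturated} if for each $i$, every subset of $O$ that meets each $i$-line exactly once belongs to $F_i$. Adding such a subset to $F_i$ gives a form again. By adding sets one at a time, we can extend every form to a saturated form with the same agents and outcomes.

\begin{lemma}[Switching]\label{lem:switch}
Let $\F$ be saturated and $H$ be a proper $i$-side. Let $W$ be the set of outcomes whose $i$-side is $H$ or $F_i\setminus H$. Assume that every $i$-line meeting $W$ has at most two elements.

Then the symmetric difference map $Y\mapsto Y\triangle W$ permutes $F_i$ and exchanges $H$ with $F_i\setminus H$. In particular, $\mu(H)=1/2$.
\end{lemma}

\begin{proof}
An $i$-line meeting $W$ has exactly two elements. Their $i$-sides are complementary, so both lie in $W$. Hence for $Y\in F_i$, the set $Y\triangle W$ meets every $i$-line exactly once. By saturation, it belongs to $F_i$.

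Take $t$ with $B_i(t)=H$. As $t\in W$, exactly one of $Y$ and $Y\triangle W$ contains $t$.
\end{proof}

\begin{lemma}\label{lem:depth}
Assume that $\F$ is saturated and all its lines have at most two elements, or that $\rho(\F)>3/8$. Then $|O|\leq2^{d(w)}$ for some outcome $w$.
\end{lemma}

\begin{proof}
In the first case, every proper side has measure $1/2$ by Lemma~\ref{lem:switch}. So the proportion of profiles with outcome $t$ is $2^{-d(t)}$, and $\sum_t2^{-d(t)}=1$. Take $w$ with $d(w)$ largest.

In the second case, extend $\F$ to a saturated form. This does not decrease $\rho$, so all lines of the extension have at most two elements by Theorem~\ref{thm:half}. The numbers $d(t)$ do not change. Indeed, a proper side stays proper, and if $B_i(t)=F_i$, then $\{t\}$ is an $i$-line and remains one. Apply the first case.
\end{proof}

\subsection{The case of equality}

\begin{theorem}\label{thm:binary}
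A form has $\rho=1/2$ if and only if it is the form of a binary simple tree.
\end{theorem}

\begin{proof}
One direction is in Fact~\ref{fact:trees}. For the other, we use induction on $n=|O|$. The case $n=1$ is trivial.

Assume $n\geq2$ and $\rho(\F)=1/2$. By Theorem~\ref{thm:half}, $\F$ is saturated and its lines have at most two elements. So every proper side has measure $1/2$, and its complement is a side. The \emph{class} of an $i$-side is the set of outcomes having that $i$-side.

Among all proper sides of all agents, choose one, $H\subseteq F_a$, whose class $M$ is smallest. Let $A=F_a\setminus H$, and let $M'$ be the class of $A$. No side is strictly contained in $H$, so $D(A)=M$.

Two different members of $F_i$ are separated by a proper side. They differ on its class and on the class of its complement, hence on at least $2|M|$ outcomes. So they have different traces on $O\setminus M$. Therefore $P(\F[A])=2^{n-2}$. By Theorem~\ref{thm:half}, $M$ is a singleton $\{u\}$ and $\rho(\F[A])=1/2$. By the inductive hypothesis, $\F[A]$ is the form of a binary simple tree. For $i\neq a$, we identify the members of $F_i$ with their traces.

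An $a$-line contains $u$ if and only if it meets $M'$. For $i\neq a$, any $Y\in F_i$ containing an outcome includes an $a$-line through that outcome. Hence
\begin{equation}\label{eq:union}
B_i(u)=\bigcup_{v\in M'}B_i(v)\qquad(i\neq a).
\end{equation}

Let $z$ be the lowest common ancestor of $M'$ in the tree, and let $v'$ be a leaf of the subtree at $z$. We claim $B_i(v')\subseteq B_i(u)$ for $i\neq a$. We may assume that $B_i(u)$ is proper. By \eqref{eq:union} and equality of measures, all $v\in M'$ have the side $B_i(u)$. In a binary simple tree, the class of a proper $i$-side is the set of leaves of the subtree at one child of an $i$-node. This subtree contains $M'$, hence $z$ and $v'$. The claim follows.

By the claim, an $a$-line through $v'$ contains $u$, so $v'\in M'$. Thus $M'$ is the set of all leaves of the subtree at $z$. Their $a$-sides are not proper in $\F[A]$, so $a$ does not occur on their branches.

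Insert a new $a$-node directly above $z$, with children $z$ and $u$. The new tree is binary and simple. For $i\neq a$, its powers are the old powers, with $u$ added to those meeting $M'$. By \eqref{eq:union}, they form $F_i$. The powers of $a$ are the sets $Y$ and $(Y\setminus M')\cup\{u\}$ for $Y\in A$. By Lemma~\ref{lem:switch}, they form $F_a$.
\end{proof}

\paragraph{Remarks}
We do not claim the bound $\rho\leq1/2$ as new. The splitting theorem \cite[Theorem 4]{LP23} implies that if $n+1$ product tensors with at least two factors form a minimal linearly dependent set, and their $i$-th factors span a space of dimension $e_i$, then $\sum_i(e_i-1)\leq n-1$. Apply this to the indicator functions of the products $\prod_iB_i(t)$ together with the constant function $1$. A member of $F_i$ is determined by its membership in $e_i-1$ suitable sides, so $P\leq2^{n-1}$.

When lines have at most two elements, complementary sides behave like literals and outcomes like clauses. The bound then corresponds to Tarsi's lemma on minimally unsatisfiable formulas. Theorem~\ref{thm:binary} is a version of the known tree description of its extremal case; see Aharoni and Linial \cite{AL86}. Przes{\l}awski \cite{Prz18} proved a related inequality for Keller packings of boxes.

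\section{Forms with $k$ agents have at most $\gamma_k^n$ profiles}\label{sec:core}

Note that $1/2<\theta_0<\theta_1<\dots<1$ and $\theta_{k-1}=\theta_k^2$. We use two further constants:
\[
\lambda=3^{-1/3}\qquad\text{and}\qquad\eta=(3/8)^{1/2}.
\]
Since $0.69<\lambda<0.6934$ and $0.61<\eta<0.6124$, we have
\begin{equation}\label{eq:numbers}
\lambda^2<\tfrac12<\eta<\lambda\qquad\text{and}\qquad\eta<2(1-\lambda).
\end{equation}

\begin{theorem}\label{thm:core}
Every form $\F$ with $k$ agents and $n$ outcomes has $\rho(\F)\leq\theta_k^n$, that is, $P(\F)\leq\gamma_k^n$. For $k\geq1$, equality holds if and only if $\F$ is the form of a $K$-extremal tree.
\end{theorem}

\begin{proof}
Extremal trees give equality by Fact~\ref{fact:trees}. For the rest, we use induction on $k$, and for fixed $k$, induction on $n$. If $k=0$, then $n=1$ and $\rho=1/2<\theta_0$.

Let $k\geq1$ and write $\theta=\theta_k$. Assume that $\F$ is saturated and $\rho(\F)\geq\theta^n$. We show that $\F$ is the form of a $K$-extremal tree. This suffices. Indeed, if any form has $\rho\geq\theta^n$, a saturated extension of it then has $\rho=\theta^n$, so the extension added nothing.

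\medskip\noindent\emph{Step 1: weights of blocks.}

For a form $\R$ with at most $k-1$ agents and $m$ outcomes, put $q(\R)=\rho(\R)\theta^{-m}$. We claim:
\begin{enumerate}[label=(\alph*)]
\item $q(\R)\leq\lambda$;
\item if $q(\R)>\eta$, then $m\leq2^{k-1}$, and some outcome $w$ has $d(w)=k-1$ in $\R$.
\end{enumerate}

Assume $\rho(\R)\leq3/8$. By the inductive hypothesis, also $\rho(\R)\leq\theta^{2m}$. Multiplying the two bounds gives $q(\R)\leq\eta$.

Assume $\rho(\R)>3/8$. By Lemma~\ref{lem:depth}, $m\leq2^{d(w)}$ for some $w$, and $d(w)\leq k-1$. By Theorem~\ref{thm:half}, $q(\R)\leq\frac12\theta^{-2^{d(w)}}$. If $d(w)=k-1$, this bound is $\frac12(8/3)^{1/3}=\lambda$. If $d(w)\leq k-2$, it is at most $\frac12(8/3)^{1/6}<0.59<\eta$. This proves (a) and (b).

Now let $A\subseteq F_a$ be nonempty with $D(A)\neq\emptyset$, and let $\R_1,\dots,\R_r$ be its blocks. The inductive hypothesis applies to $\F[A]$. Since $\rho(\F)\geq\theta^n$, Lemma~\ref{lem:res} gives
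\begin{equation}\label{eq:key}
\mu(A)\leq q(\R_1)\cdots q(\R_r)\leq\lambda^r.
\end{equation}

\medskip\noindent\emph{Step 2: the longest lines have three elements.}

Assume that an $a$-line has at least four elements. Divide it into two parts with at least two elements each. Divide $F_a$ into $A_1$ and $A_2$ according to which part a member meets. By Lemma~\ref{lem:res}, each of $A_1,A_2$ has at least two blocks. By \eqref{eq:key}, $1=\mu(A_1)+\mu(A_2)\leq2\lambda^2$. This contradicts \eqref{eq:numbers}.

Assume that all lines have at most two elements. By Lemma~\ref{lem:depth}, $n\leq2^k$. Then $\rho(\F)\geq\theta^n\geq(3/8)^{2/3}>1/2$. This contradicts Theorem~\ref{thm:half}.

Call an $a$-side \emph{ternary} if it is the $a$-side of some element of a three-element $a$-line.

\medskip\noindent\emph{Step 3: the outcomes with a ternary side.}

Let $B=B_a(t)$, where $t$ lies on a three-element $a$-line. Put
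\[
A=F_a\setminus B,\qquad E=D(A)=\{u\mid B_a(u)\subseteq B\},\qquad G_i=G_i^A\quad(i\neq a).
\]
All outcomes outside $E$ are fixed in $G=(G_i)_{i\neq a}$. We say that $H\subseteq F_i$ \emph{splits} $G_i$ if it contains some but not all members of $G_i$. We claim:
\begin{enumerate}[label=(\roman*)]
\item $E$ is the outcome set of a subform determined by $G$ and some $Z_a\in F_a$, and $|E|\leq2^{k-1}$;
\item there is $w\in E$ such that $B_i(w)$ splits $G_i$ for every $i\neq a$;
\item $E$ is the set of outcomes whose $a$-side equals $B$.
\end{enumerate}

For any proper $a$-side $B'$, the set $D(F_a\setminus B')$ is nonempty. So \eqref{eq:key} gives $\mu(B')\geq1-\lambda$. The family $A$ is the disjoint union of two proper sides. Hence
\[
\mu(A)\geq2(1-\lambda)>\eta>\lambda^2.
\]
By \eqref{eq:key}, $A$ has exactly one block $\R$, and $q(\R)>\eta$. By (b), $|E|\leq2^{k-1}$, and some $w$ has $k-1$ proper sides in $\R$. In particular, the agent set of $\R$ is $K\setminus\{a\}$. Now (i) and (ii) follow from Lemma~\ref{lem:dec}(3).

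For (iii), let $u\in E$ and $Y\in B$. We want to show $u\in Y$. By (i), there are $\sigma_t,\sigma_u\in\prod_{i\neq a}G_i$ all of whose components contain $t$ and $u$, respectively. The profile $(Y,\sigma_t)$ has outcome $t$. Let $v$ be the outcome of $(Y,\sigma_u)$.

If $v\notin E$, then $v$ is fixed in $G$, so it belongs to all components of $\sigma_t$. Then $v=t\in E$, which is impossible. So $v\in E\subseteq Z_a$. Both $u$ and $v$ now belong to all components of $(Z_a,\sigma_u)$. Hence $u=v\in Y$.

\medskip\noindent\emph{Step 4: a ternary side has only one member.}

We keep the notation of Step 3. Let $i\neq a$, and let $H$ be an $i$-side that splits $G_i$. Outcomes with $i$-side $H$ are not fixed in $G$, so they lie in $E$.

We claim that $H$ is not ternary. Assume it is. Apply Step 3 to $i$ and $H$, obtaining $E'$, $G'$, and $w'$. By (iii) for $H$, we have $E'\subseteq E$. So all outcomes in $E'$ have the $a$-side $B$. By (ii) for $H$, some $Y\in G'_a$ does not contain $w'$. Then $Y\notin B$, so $Y\cap E'=\emptyset$. But by (i) for $H$, the trace $Y\cap E'$ belongs to a family of a form, so it is nonempty. This proves the claim.

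For $i\neq a$, let $W_i$ be the set of outcomes whose $i$-side is $B_i(w)$ or its complement. Both of these families split $G_i$. Hence $W_i\subseteq E$. By the claim and Step 2, every $i$-line meeting $W_i$ has at most two elements. By Lemma~\ref{lem:switch}, $F_i$ is closed under symmetric difference with $W_i$.

Let $Y\in B$. By (iii), $E\subseteq Y$. Assume $v\in Y\setminus E$. For each $i\neq a$, choose $Y_i\in F_i$ containing $v$. If $w\notin Y_i$, replace $Y_i$ by $Y_i\triangle W_i$. Since $w\in W_i$ and $v\notin W_i$, the resulting set contains both $v$ and $w$. Together with $Y$, these sets form a profile with two outcomes, which is impossible.

So $Y=E$. We have shown $B=\{E\}$.

\medskip\noindent\emph{Step 5: the tree.}

By Step 2, some $a$-line has three elements. Applying Steps 3 and 4 to its three sides gives $F_a=\{E_1,E_2,E_3\}$. These sets cover $O$, are pairwise disjoint by (iii), and have at most $2^{k-1}$ elements each. So $n\leq3\cdot2^{k-1}$. By Theorem~\ref{thm:half},
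\[
\tfrac38\leq\theta^n\leq\rho(\F)\leq\tfrac38.
\]
Hence $|E_l|=2^{k-1}$ for each $l$, and $P(\F)=3\cdot2^{n-3}$.

Let $\F_l$ be the subform $(E_l,(F_i|E_l)_{i\neq a})$. A member of $F_i$ is determined by its three traces, so
\[
3\cdot2^{n-3}=P(\F)\leq3P(\F_1)P(\F_2)P(\F_3)\leq3\cdot2^{n-3}.
\]
Thus $\rho(\F_l)=1/2$ for each $l$, and for $i\neq a$, every combination of three traces occurs in $F_i$.

By Theorem~\ref{thm:binary}, $\F_l$ is the form of a binary simple tree with labels in $K\setminus\{a\}$. It has $2^{k-1}$ leaves, so all these agents occur on every branch. Joining the three trees under a root labeled $a$ gives a $K$-extremal tree whose form is $\F$.
\end{proof}

\section{The maximum number of choice profiles of a coalition}\label{sec:main}

\begin{theorem}[Bound and equality]\label{thm:coalition}
Let $s$ be a state of a single-coalition-first neighborhood $\mathtt{ID}$-model with $n$ successors, where $1\leq n<\infty$. Let $C$ be a coalition of $j\geq1$ agents. Then $\ch_C(s)\leq\gamma_j^n$.

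Equality holds if and only if the following conditions are met:
\begin{enumerate}
\item $\mathcal Z=\nei_{\AG\setminus C}(s)$ is a partition of $\suc(s)$;
\item for every $Z\in\mathcal Z$, $(Z,(\nei_i(s)|Z)_{i\in C})$ is the form of a $C$-extremal tree;
\item for every $i\in C$, $\nei_i(s)$ consists of all unions $\bigcup_{Z\in\mathcal Z}Y_Z$ with $Y_Z\in\nei_i(s)|Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(O,(F_i)_{i\in\AG})$ be the form at $s$, and write $\gamma=\gamma_j$. By Lemma~\ref{lem:dec} and Theorem~\ref{thm:core},
\begin{equation}\label{eq:cell}
\prod_{i\in C}|G_i|\leq\gamma^{|D|}\quad\text{whenever all outcomes outside $D$ are fixed in $(G_i)_{i\in C}$.}
\end{equation}
Taking $G_i=F_i$ and $D=O$ gives the bound. Conditions (1)--(3) imply equality by Fact~\ref{fact:trees}.

Assume equality, and let $Z\in\mathcal Z$. Then $\F^Z=(Z,(F_i|Z)_{i\in C})$ is a subform. Divide $\prod_{i\in C}F_i$ into cells according to the traces on $Z$. There are $P(\F^Z)\leq\gamma^{|Z|}$ cells. By \eqref{eq:cell}, each has at most $\gamma^{n-|Z|}$ elements. So all these bounds are equalities. Theorem~\ref{thm:core} gives (2), and in particular $|Z|=3\cdot2^{j-1}$.

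Assume that some $Z'\in\mathcal Z$ meets $Z$ and differs from it. As $|Z'|=|Z|$, there is $t\in Z'\setminus Z$. Let $\prod_{i\in C}G_i$ be the cell of a tuple all of whose components contain $t$. Let $\R$ be the subform determined by $(G_i)_{i\in C}$ and powers of the other agents with intersection $Z'$. Its outcome set $R$ satisfies $t\in R\subseteq Z'$.

An element of $R\cap Z$ would be fixed in $G$, so it would be the only outcome of $\R$. Hence $R\subseteq Z'\setminus Z$, and $|R|<3\cdot2^{j-1}$. By Theorem~\ref{thm:core}, $P(\R)<\gamma^{|R|}$. Dividing the cell according to the traces on $R$ and using \eqref{eq:cell}, we get
\[
\prod_{i\in C}|G_i|\leq P(\R)\,\gamma^{n-|Z|-|R|}<\gamma^{n-|Z|}.
\]
This is a contradiction. So the members of $\mathcal Z$ are disjoint. They cover $O$, which gives (1).

Finally, a member of $F_i$ is determined by its traces on the members of $\mathcal Z$. Since $\prod_{i\in C}|F_i|=\gamma^n=\prod_{Z\in\mathcal Z}P(\F^Z)$, all combinations of traces occur. This is (3).
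\end{proof}

\begin{theorem}[The maxima]\label{thm:max}
Let $\X\in\{\mathtt{ID},\mathtt{SID}\}$ and $n\geq1$.
\begin{enumerate}
\item If $1\leq j<k$, then
\[
\tfrac38\,\gamma_j^n\leq N_\X(k,j,n)\leq\gamma_j^n.
\]
The upper bound is attained if and only if $3\cdot2^{j-1}$ divides $n$.
\item If $k\geq2$, then
\[
2^{-(k+1)}\,n\,\gamma_{k-1}^n\leq N_\X(k,k,n)\leq n\,\gamma_{k-1}^{n-1}.
\]
\item If $n\leq2^k$, then $N_\X(k,k,n)=2^{n-1}$. If $n>2^k$, then $N_\X(k,k,n)\leq3\cdot2^{n-3}$, with equality for $n\leq3\cdot2^{k-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The upper bound and the necessity of divisibility follow from Theorem~\ref{thm:coalition}.

Let $|C|=j$, $a\notin C$, $m=3\cdot2^{j-1}$, and $r=\lceil n/m\rceil$. Build a simple tree with $n$ leaves whose root is labeled $a$ and has $r$ children. At $\lfloor n/m\rfloor$ of them, put $C$-extremal trees. If leaves remain, use for them a tree from Fact~\ref{fact:trees} with labels in $C$ and $\rho\geq3/8$. The corresponding $\mathtt{SID}$-model has
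\[
\ch_C(s)\geq2^n(3/8)^r\geq\tfrac38\,\gamma_j^n.
\]
If $m$ divides $n$, the middle term equals $\gamma_j^n$.

(2) Use the same tree with $C=\AG\setminus\{a\}$. Agent $a$ has $r\geq n/(3\cdot2^{k-2})$ choices, which gives the lower bound.

For the upper bound, take a form with $k$ agents and an outcome $t$. Put $G_i=B_i(t)$ for all $i$. Then $t$ is fixed in $G$. For $u\neq t$, we have $T_G(u)\neq\AG$, as otherwise some profile would have both outcomes $t$ and $u$. So Lemma~\ref{lem:dec}, applied with $D=O\setminus\{t\}$, gives subforms with at most $k-1$ agents. By Theorem~\ref{thm:core}, at most $\gamma_{k-1}^{n-1}$ profiles have outcome $t$. Sum over $t$.

(3) The upper bounds follow from Theorem~\ref{thm:half} and Lemma~\ref{lem:depth}. The lower bounds follow from Fact~\ref{fact:trees}.
\end{proof}

\paragraph{Remarks}
At a location of an alternating transition system, delete from the moves all locations that are not outcomes, and identify equal moves. The result is a form. So for $k\geq2$ agents and $n$ locations, the explicit transition table considered in \cite{LMO08} needs at most $\min\{2^{n-1},n\gamma_{k-1}^{n-1}\}$ entries per location.

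The same bound holds for the reduced normal form of a finite extensive game form with $k\geq2$ players, $n$ terminal nodes, and no chance moves. Here two strategies of a player are identified if they always lead to the same terminal node. To see this, replace each strategy by the set of terminal nodes it can lead to. A profile reaches a terminal node exactly when every player makes her own moves on the path to it, so we get a form. By Theorem~\ref{thm:max}(2), for fixed $k$, allowing imperfect information increases the largest possible size by at most a constant factor.

\section{Conclusion}\label{sec:conclusion}

The kinds of models in \cite{CJ25} have the same valid formulas, but they differ widely in how many choices a given number of states can support. For independent and deterministic single-coalition-first models, we determined the exponential growth rate for every coalition. It is $\gamma_j$ for a proper coalition of $j\geq1$ agents, and $\gamma_{k-1}$ for the grand coalition of $k\geq2$ agents. We also described when the bound $\gamma_j^n$ is attained.

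Two finer questions remain open. For proper coalitions, when $3\cdot2^{j-1}$ does not divide $n$, our general bounds differ by a factor $8/3$. For the grand coalition and large $n$, they differ by a factor depending on $k$. It would be interesting to know whether game trees attain the exact maximum in both cases.

\end{document}
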